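# The Tail of the Policy Noise Determines the Sample Complexity of Policy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Cauchy policies are reported to escape local optima that trap Gaussian policies, but the known convergence rates do not distinguish the two. We determine how the law of the action noise affects the number of episodes needed by the best possible algorithm. We consider policies whose mean is linear in $d$ features, over a horizon $H$. We assume Lipschitz action values, closure under policy improvement, and state coverage by the policies that are about as good as the initial one.

For scalar actions and Student noise with $\nu$ degrees of freedom, the minimax number of episodes at fixed $d$ and accuracy is
$$H^{\min\{d,\;2+\max(\nu,1)\}+o(1)}.$$
For Gaussian noise it is $H^{d+o(1)}$: no algorithm, with any schedule of means and variances, has a better exponent than grid search. With Cauchy noise, KL-regularized policy mirror ascent with constant step and batch sizes finds a near-optimal policy in $\widetilde O(dH^3)$ episodes. No symmetric unimodal noise has a better minimax exponent. These results follow from upper and lower bounds that hold for every such noise, in every action dimension.

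## 1. Introduction

In reinforcement learning with continuous actions, a policy is usually a parameterized mean action plus random noise. The noise lets the learner try alternatives, but it also disturbs every step of the task.

Gaussian noise is the default. Bedi et al. (2022) proposed Cauchy noise combined with mirror ascent, and asked which parameterizations let policy search converge without a persistent bias. In a mountain car problem with a misleading goal, their Cauchy policies reached a distant large reward that their Gaussian policies missed. Chakraborty et al. (2022) report similar behavior under sparse rewards. The appeal to long jumps goes back to Szu and Hartley (1987).

Existing theory does not explain these observations as a property of the policy class.

- Convergence to stationarity needs only moment bounds on the score, which Gaussians satisfy (Yuan et al., 2022).
- The global guarantees of Fatkhullin et al. (2023) give Gaussian and Cauchy policies the same rate, up to an approximation error.
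- Bedi et al. (2021) compare exit times by treating the iterates of one algorithm as a Lévy-driven process. This leaves open that a Gaussian method with another variance schedule, or with parameter perturbations, would do as well.
- Vemula et al. (2019) compare particular methods that explore in action space and in parameter space. The lower bounds of Paczolay et al. (2024) and Cesani et al. (2026) do not compare noise laws.

We therefore ask:

> *Can a learner with heavy-tailed policies efficiently solve problems that no learner with Gaussian policies can, and if so, which tail is best?*

We answer both parts for the policy class of Bedi et al. (2022). Table 1 gives the result.

| Action noise | Scalar actions | Actions in $\mathbb R^p$ |
|---|---|---|
| Gaussian, or any law with all moments finite | $d$ | $dp$ |
| Student, independent coordinates | $\min\{d,2+\max(\nu,1)\}$ | $\min\{dp,\,p+1+p\max(\nu,1)\}$ |
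| Student, spherical | $\min\{d,2+\max(\nu,1)\}$ | $\min\{dp,\,p+1+\max(\nu,1)\}$ |
| **Cauchy, spherical (optimal)** | $\min\{d,3\}$ | $\min\{dp,\,p+2\}$ |

*Table 1. The exponent of $H$ in the minimax number of episodes, with all other parameters fixed.*

The mechanism is as follows. Policy improvement requires episodes in which one action is far from the current policy while the others stay close to it. Independent Cauchy variables of scale about $1/H$ produce such episodes on their own: a typical episode has about one long jump, and the other perturbations are small. This is the single big jump principle (Foss et al., 2013). Gaussian noise cannot be small at most steps and large at one. A change of parameters cannot isolate one step either, because the parameters are shared across time.

Our contributions are the following.

- We prove a lower bound for every algorithm that runs policies with a given noise law (Theorem 4.8). It allows adaptive and feature-dependent scales, deterministic policies, parameter perturbations, critics and replay. To our knowledge, it gives the first exponential separation between Gaussian and Cauchy policies that holds against all algorithms.
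- We show that policy mirror ascent converges linearly to a near-optimal policy. Together with grid search, it matches the lower bound in the exponent of $H$ (Theorems 4.6 and 4.9).
- We characterize the noise laws that permit polynomial sample complexity. Among Student laws, the Cauchy has the lightest optimal tail. For vector actions with $d\ge3$, spherical Cauchy noise is strictly better than independent Cauchy coordinates.

**Earlier techniques.** Our upper bound follows the analysis of conservative and classification-based policy iteration (Kakade and Langford, 2002; Lazaric et al., 2016). It uses the closure condition of Bhandari and Russo (2019) and the surrogate objective of Schulman et al. (2017).

The lower bound uses the small bumps familiar from Lipschitz bandits (Kleinberg, 2004). It also hides a latent state behind a random decoder, as in Jia et al. (2023), Krishnamurthy et al. (2025) and Li (2026). Their combination locks are hard for all learners. The main new ingredient here is a lock whose difficulty is set by the tail of the noise and which cannot be bypassed by moving the parameters.

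## 2. Markov Decision Problems

We consider an episodic Markov decision process (MDP) with horizon $H\ge3$, state space $\mathcal S$ and action space $\mathbb R^p$. The time $t$ is part of the state. Rewards may be random. They are nonnegative and sum to at most $1$ along every trajectory. Throughout, $\|\cdot\|$ is the maximum norm.

For a policy $\pi$, write $J(\pi)$ for its expected return, $V^\pi$ and $Q^\pi$ for its value functions, and $\rho_t^\pi$ for the law of $s_t$. Let $J^*$ be the supremum of $J$ over all policies. We use the performance difference identity (Kakade and Langford, 2002):
$$J(\pi')-J(\pi)=\sum_{t=1}^H\mathbb E_{s\sim\rho_t^{\pi'},\,a\sim\pi'(\cdot\mid s)}\big[Q^\pi(s,a)-V^\pi(s)\big].\tag{1}$$

We are given features $\varphi:\mathcal S\to\mathbb R^d$, a set $\Theta\subset\mathbb R^{d\times p}$, and an initial point $\theta_0\in\Theta$. Let $R\ge1$ bound $\|(\theta-\theta')^\top\varphi(s)\|$ over $\theta,\theta'\in\Theta$ and $s\in\mathcal S$. The policy $\pi_{\theta,\sigma}$ plays
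$$a=\theta^\top\varphi(s)+\sigma\xi,\tag{2}$$
with a fresh copy of the noise $\xi$ at each step. Put $\Pi=\{\pi_{\theta,\sigma}:\theta\in\Theta,\ \sigma\ge0\}$ and $J_0=J(\pi_{\theta_0,0})$.

The noise has a density $f$ that is symmetric and unimodal in each coordinate:
$$f(x)\ge f(y)\quad\text{whenever } |x_i|\le|y_i|\text{ for all }i.\tag{3}$$
For $\sigma>0$, write $f_\sigma(x)=\sigma^{-p}f(x/\sigma)$.

**Example 1 (Gaussian parametrization).** Take $f(x)\propto\exp(-\|x\|_2^2/2)$.

**Example 2 (Student and Cauchy parametrizations).** For $\nu>0$, the spherical Student law has $f(x)\propto(1+\|x\|_2^2/\nu)^{-(\nu+p)/2}$. The independent version is a product of $p$ scalar Student densities. The Cauchy law is the case $\nu=1$.

**Learners.** An *$f$-learner* knows everything except the transition and reward laws. Before each episode it chooses any $\theta\in\mathbb R^{d\times p}$ and any scale function $\sigma:\mathbb R^d\to[0,\infty)$. The choice may be randomized and may depend on all earlier data. The learner runs (2) with scale $\sigma(\varphi(s))$ and observes the whole trajectory. At the end it outputs a policy of the same form. Its computation is unrestricted.

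### 2.1 Noise Cost, Reach and Hidden Bias

Define the *cost* of the scale $\sigma$ and the *reach* of the noise at cost $u$ by
$$c(\sigma)=\mathbb E\min\{1,\sigma\|\xi\|\},\qquad \kappa(u)=\sup\{f_\sigma(\mathbf 1):\sigma>0,\ c(\sigma)\le u\},\tag{4}$$
where $\mathbf 1=(1,\dots,1)$. By (3), $f_\sigma(\mathbf 1)$ is the smallest density on $[-1,1]^p$. Thus $\kappa(u)$ measures how well a policy can cover distant actions while disturbing each step by at most $u$. When the limit exists, the *reach exponent* is
$$\beta=\lim_{u\to0}\frac{\log\kappa(u)}{\log u},$$
with $\beta=\infty$ if $\kappa$ vanishes near $0$.

The following problem is a long-horizon analogue of the mountain car of Bedi et al. (2022). Staying idle is fairly safe, a secret distant sequence of actions is better, and the car can break down without any visible sign.

**Long-Horizon Mountain Car.** Let $H\ge2d$ and $1/H\le\delta\le1/4$.

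*Features.* Split the horizon into $2d-1$ consecutive blocks, each of length at least $B=H/(4d)$. The feature vector $\varphi_t$ is constant on each block, and its values on the blocks are
$$\mathbf e_1,\qquad \mathbf e_1+\mathbf e_i,\qquad \mathbf e_1-\mathbf e_i\qquad(i=2,\dots,d).$$
Write $\theta^i\in\mathbb R^p$ for the $i$th row of $\theta$. Let $\theta_0=0$ and
$$\Theta=\{\theta:\theta^1\in[0,5]^p,\ \theta^i\in[0,1]^p\text{ for }i\ge2\}.$$

*Hazards.* The secret is a matrix $v$ with independent uniform rows $v^1\in[4,5]^p$ and $v^i\in[0,1]^p$ for $i\ge2$. The secret actions $a_t^*=v^\top\varphi_t$ lie in $[3,6]^p$. With the plateau $P=[2,7]^p$, define
$$h_0(a)=\min\Big\{\tfrac12,\ \tfrac1H+\|a\|,\ \delta+\operatorname{dist}(a,P)\Big\},\qquad h_{v,t}(a)=\min\{h_0(a),\|a-a_t^*\|\}.\tag{5}$$

*Dynamics.* A bit $y_t$ records whether the car still works. The bit $y_1$ is a fair coin. If $y_t=1$, then $y_{t+1}=0$ with probability $h_{v,t}(a_t)$ and $y_{t+1}=1$ otherwise. If $y_t=0$, then $y_{t+1}=0$. The only reward comes at the last step and is Bernoulli with mean $\frac14+\frac12y_{H+1}$.

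*States.* The state is $s_t=(t,j_t,y_t\oplus z_{j_t})$. Here $j_t$ is a fresh uniform index in $\{1,\dots,m\}$, and $z\in\{0,1\}^m$ is a fixed secret key. For each $(v,z)$ this is a fully observed MDP, since $s_t$ determines $y_t$.

Given the actions of an episode, define the survival probabilities
$$S_v=\prod_{t=1}^H(1-h_{v,t}(a_t)),\qquad S_0=\prod_{t=1}^H(1-h_0(a_t)).$$
Any policy that an $f$-learner can run has $J=\frac14+\frac14\mathbb ES_v$. The secret actions give $J^*=\frac12$, whereas $J_0\le\frac14+\frac1{4e}$. A single jump onto the plateau is cheap, but staying there for a block is fatal once $\delta\gg1/B$.

## 3. Policy Mirror Ascent with Long Jumps

Bedi et al. (2022) linearize $J$ in the parameter $\theta$. We linearize it in the policy, as proximal policy optimization does. The surrogate then retains what the long jumps reveal about distant actions.

Fix a tolerance $u\in(0,1]$. Choose a scale $\sigma>0$, a test density $q$ on $\mathbb R^p$, and a number $W$ such that
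$$c(\sigma)\le u,\qquad \int\min\{1,\|x\|\}\,q(x)\,dx\le u,\qquad q(x-\Delta)\le Wf_\sigma(x)\quad\text{for all }x\text{ and }\|\Delta\|\le R.\tag{6}$$
Integrating the last inequality shows that $W\ge1$.

Let $\Theta_u\subset\Theta$ be a $u$-net for the seminorm $\sup_s\|\theta^\top\varphi(s)\|$. By the usual volume argument, we may take $|\Theta_u|\le(1+2R/u)^{dp}$.

For an episode of $\pi_k=\pi_{\theta_k,\sigma}$ with total reward $G$, put
$$w_t(\theta)=\frac{q(a_t-\theta^\top\varphi(s_t))}{f_\sigma(a_t-\theta_k^\top\varphi(s_t))},\qquad Z(\theta)=G\sum_{t=1}^H\big(w_t(\theta)-1\big).\tag{7}$$

**Algorithm 1 (Policy mirror ascent).** The inputs are a step size $\eta$, a batch size $n$, and penalties $D_k$ with values in $[0,D_{\max}]$. For $k=0,\dots,K-1$:

1. Run $\pi_k$ for $n$ episodes, and let $\widehat U_k(\theta)$ be the average of $Z(\theta)$ over them.
2. Choose $\theta_{k+1}\in\arg\max_{\theta\in\Theta_u}\{\widehat U_k(\theta)-D_k(\theta)/\eta\}$.

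Return $\pi_K$.

For scalar Cauchy noise we take $q=f_\sigma$. We let $D_k$ be the KL divergence between $\pi_{\theta,\sigma}$ and $\pi_k$, summed over time and averaged over the sampled episodes. Step 2 is then the KL-penalized proximal policy update. Two Cauchy laws of scale $\sigma$ whose centers differ by $\Delta$ have divergence $\log(1+\Delta^2/4\sigma^2)$ (Chyzak and Nielsen, 2019). Hence we may take $D_{\max}=H\log(1+R^2/4\sigma^2)$.

## 4. Convergence Analysis

Fix an accuracy $\varepsilon\in(0,1)$ and constants $L,C\ge1$.

**Assumption 4.1 (Lipschitz action values).** For every $\pi\in\Pi$ and every $s$, the function $Q^\pi(s,\cdot)$ is $L$-Lipschitz.

**Assumption 4.2 (Closure).** For every $\pi\in\Pi$ there is $\theta^+\in\Theta$ such that $(\theta^+)^\top\varphi(s)$ maximizes $Q^\pi(s,\cdot)$ for every $s$.

**Assumption 4.3 (Coverage).** If $\pi\in\Pi$ has $J(\pi)\ge J_0-\varepsilon$, then $\rho_t^{\pi'}\le C\rho_t^\pi$ for all $\pi'\in\Pi$ and all $t$.

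We assume no concavity in the action and no model of the value function. Assumption 4.3 restricts the usual bounded distribution mismatch condition to a superlevel set. It describes the improvement of a competent controller in a task where poor controllers may crash. Appendix F shows that the Long-Horizon Mountain Car satisfies all three assumptions with $L=1$, $R=6$, $C=8$ and any $\varepsilon\le1/32$.

Let $N_f(d,H)$ be the smallest $N$ for which some $f$-learner, using $N$ episodes, outputs a policy with $J\ge J^*-\varepsilon$ with probability at least $2/3$ on every problem satisfying these assumptions. We suppress the dependence on $p,L,R,C,\varepsilon$.

**Lemma 4.4.** *Every density satisfying (3) has $\kappa(u)\le2u$. If all moments of $\xi$ are finite, then $\beta=\infty$. Spherical Student noise has $\beta=\max(\nu,1)$, and independent Student noise has $\beta=p\max(\nu,1)$.*

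See Appendix A for the proof. The next lemma shows that the second moment of the surrogate is linear in $H$.

**Lemma 4.5.** *Under (6), for every $\theta\in\Theta$ and given $\theta_k$, we have $|Z(\theta)|\le HW$, $\mathbb EZ(\theta)^2\le HW$, and*
$$\mathbb EZ(\theta)=U_k(\theta):=\sum_{t=1}^H\mathbb E_{s\sim\rho_t^{\pi_k},\,x\sim q}\big[Q^{\pi_k}(s,\theta^\top\varphi(s)+x)-V^{\pi_k}(s)\big].$$

See Appendix B for the proof.

**Theorem 4.6 (Upper bound).** *Suppose Assumptions 4.1–4.3 hold, and let $\alpha\in(0,1)$. Put*
$$\tau=\frac{\varepsilon}{14C^2},\qquad u=\frac{\tau}{LH},\qquad K=\Big\lceil C\log\frac2\varepsilon\Big\rceil.$$
*Run Algorithm 1 under (6), with*
$$\eta\ge\frac{D_{\max}}\tau,\qquad n=\Big\lceil\frac{4HW}{\tau^2}\log\frac{2K|\Theta_u|}{\alpha}\Big\rceil.$$
*With probability at least $1-\alpha$,*
$$J^*-J(\pi_k)\le\frac\varepsilon2+\Big(1-\frac1C\Big)^k(J^*-J_0)\qquad(0\le k\le K),\tag{8}$$
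*and in particular $\pi_K$ is $\varepsilon$-optimal. Moreover:*

1. *For scalar Cauchy noise, (6) can be met with $q=f_\sigma$ and $Kn=\widetilde O(dL^2R^2C^9H^3\varepsilon^{-4})$.*
2. *For any noise with $\kappa(u/2R)>0$, (6) can be met with $W=2(R/u)^p/\kappa(u/2R)$.*

See Appendix C for the proof. Here $\widetilde O$ hides logarithmic factors. The scale, step size and batch size depend on the problem parameters but stay fixed throughout the run.

We now turn to lower bounds. The key estimate limits what one episode can reveal about the secret $v$.

**Lemma 4.7.** *In the Long-Horizon Mountain Car, fix any policy that an $f$-learner can run. Averaging over its actions and an independent $v$,*
$$\mathbb E(S_v-S_0)^2\le I:=(2\delta)^{dp}+e^{-B\delta/6}+H\delta^2(2\delta)^p(1+16H\delta^2)\,\kappa(4\delta).\tag{9}$$

The three terms correspond to guessing the whole secret, surviving a dangerous block, and hitting a secret action by a jump. See Appendix D for the proof.

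**Theorem 4.8 (Lower bound).** *Let $L\ge1$, $R\ge6$, $C\ge8$ and $\varepsilon\le1/32$. Suppose that $\delta:=24d^2p\,(\log H)/H\le1/4$. For every density satisfying (3),*
$$N_f(d,H)+1\ \ge\ \frac1{48}\min\left\{(2\delta)^{-dp},\ \frac1{H\delta^2(2\delta)^p(1+16H\delta^2)\,\kappa(4\delta)}\right\}.\tag{10}$$

Combining the two bounds gives the main result.

**Theorem 4.9 (Minimax exponents).** *Fix $p$, $L\ge1$, $R\ge6$, $C\ge8$ and $\varepsilon\le1/32$.*

1. *If $f$ has reach exponent $\beta\in[1,\infty]$, then for every fixed $d$,*
$$N_f(d,H)=H^{\min\{dp,\;p+1+\beta\}+o(1)}\qquad(H\to\infty).$$
2. *$N_f(d,H)$ is bounded by a polynomial in $d$ and $H$ if and only if there is $b<\infty$ with $\kappa(u)\ge u^b$ for all small $u$. This requires some moment of the noise to be infinite.*
3. *Let $p=1$. For all large $H$ and all $d\le H^{1/3}$, Gaussian noise has $N_f(d,H)=H^{\Theta(d)}$, while Cauchy noise has $N_f(d,H)=\widetilde O(dH^3)$.*

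Appendix E proves Theorems 4.8 and 4.9. Table 1 follows from part 1 and Lemma 4.4.

The exponent $p+1+\beta$ has a direct interpretation. An improvement of order $1/H$ per step may occupy a region of volume $H^{-p}$, and detecting it takes about $H^2$ visits. An episode whose noise costs about $1/H$ per step makes about $H\cdot H^{-p}\kappa(1/H)$ such visits.

**The bias cannot be detected.** If the hazard $h_{v,t}$ is replaced by $h_0$, the initial policy becomes optimal. The proof of Theorem 4.8 shows that distinguishing this MDP from the mountain car also takes $\Omega(1/I)$ episodes. With fewer episodes, a Gaussian learner cannot reliably tell whether its initial policy is optimal or loses more than $1/8$.

**Computation and clipping.** Step 2 of Algorithm 1 is a global maximization, and we do not claim that it is tractable in general. It is tractable on the mountain car with $p=1$ and the KL penalty. There the objective is a sum of terms that each depend on only one pair $(\theta^1,\theta^i)$. On a product grid, one can enumerate $\theta^1$ and optimize the other coordinates separately. The Cauchy learner thus solves this family in polynomial time.

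The separation does not rely on unbounded actions, since clipping actions to $[-8,8]^p$ leaves (5) unchanged.

## 5. Conclusion

The reach of the noise determines the minimax horizon exponent of policy search under our assumptions. Gaussian policies do no better than grid search, and spherical Cauchy policies attain the best exponent among symmetric unimodal laws.

The result has limits. The bounds match in the exponent of $H$, but we do not claim sharp dependence on $\varepsilon$ or $C$, or sharp polynomial factors in $d$. The lower bound concerns linear means, noise that is independent over time, and scales that depend on the state through its features. Some restriction on the scale is necessary, since a Gaussian whose scale is redrawn at every step can be exactly Cauchy. The lower bound also uses the freedom in Assumption 4.3 for poor policies to have poor coverage. We leave open whether a comparable separation holds when every policy covers the state space.

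# Appendix

## A. Proof of Lemma 4.4

The shell $\{1/2\le\|x\|\le1\}$ has volume $2^p-1\ge1$, and $f_\sigma\ge f_\sigma(\mathbf 1)$ on it. Hence
$$f_\sigma(\mathbf 1)\le\mathbb P(\sigma\|\xi\|\ge1/2)\le2c(\sigma),\tag{11}$$
which gives $\kappa(u)\le2u$.

The function $c$ is increasing and concave, with $c(0)=0$. For $u<c(1)$, the constraint $c(\sigma)\le u$ therefore forces $\sigma\le u/c(1)$. By (11),
$$\kappa(u)\le\mathbb P\big(\|\xi\|\ge c(1)/(2u)\big).\tag{12}$$
If all moments are finite, Markov's inequality gives $\kappa(u)=O(u^j)$ for every $j$. Thus $\beta=\infty$.

Both Student laws satisfy $\mathbb P(\|\xi\|>x)\asymp x^{-\nu}$ as $x\to\infty$. Consequently, as $\sigma\to0$,
$$c(\sigma)=\int_0^1\mathbb P(\sigma\|\xi\|>x)\,dx=\sigma^{\min(\nu,1)+o(1)}.$$
The largest scale of cost at most $u$ is therefore $u^{1/\min(\nu,1)+o(1)}$. We also have $f_\sigma(\mathbf 1)\asymp\sigma^\nu$ in the spherical case and $f_\sigma(\mathbf 1)\asymp\sigma^{p\nu}$ in the independent case. The claims follow from $\nu/\min(\nu,1)=\max(\nu,1)$. ∎

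## B. Proof of Lemma 4.5

Let $\mathcal F_t$ be the history up to and including $s_t$. By (6), $0\le w_t\le W$ and $\mathbb E[w_t\mid\mathcal F_t]=1$. Thus the variables $w_t-1$ are martingale differences, bounded by $W$ in absolute value, with conditional second moment at most $W$. Since $0\le G\le1$, we get $|Z|\le HW$ and
$$\mathbb EZ^2\le\mathbb E\Big(\sum_t(w_t-1)\Big)^2=\sum_t\mathbb E(w_t-1)^2\le HW.$$

Rewards received before time $t$ contribute nothing to $\mathbb E[G(w_t-1)]$. The remaining rewards have conditional mean $Q^{\pi_k}(s_t,a_t)$ given $\mathcal F_t$ and $a_t$. Therefore
$$\mathbb E[G(w_t-1)]=\mathbb E\Big[\int q(a-\theta^\top\varphi(s_t))\,Q^{\pi_k}(s_t,a)\,da-V^{\pi_k}(s_t)\Big].$$
Summing over $t$ proves the lemma. ∎

## C. Proof of Theorem 4.6

**Preliminaries.** The class $\Pi$ contains a deterministic optimal policy $\pi^*$. Indeed, if a policy is optimal at all times after $t$, then its greedy policy is optimal at all times from $t$ on. So $H$ applications of Assumption 4.2 produce $\pi^*$.

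Action values lie in $[0,1]$ and $L\ge1$. Hence, for every $\pi\in\Pi$,
$$|Q^\pi(s,a+x)-Q^\pi(s,a)|\le L\min\{1,\|x\|\}.\tag{13}$$
By (6), adding noise drawn from $f_\sigma$ or $q$ to an action changes its expected action value by at most $Lu=\tau/H$.

By Lemma 4.5 and Bernstein's inequality, for each $k$ and $\theta$,
$$\mathbb P\big(|\widehat U_k(\theta)-U_k(\theta)|>\tau\ \big|\ \theta_k\big)\le2\exp\Big(-\frac{n\tau^2}{2HW+\frac43HW\tau}\Big)\le\frac{\alpha}{K|\Theta_u|}.$$
We work on the event, of probability at least $1-\alpha$, that $|\widehat U_k-U_k|\le\tau$ on $\Theta_u$ for all $k<K$.

**Each step is nearly greedy.** Fix $k$, and write $Q,V$ for the value functions of $\pi_k$. Define the nonnegative quantities
$$A(s)=\max_aQ(s,a)-V(s),\qquad g(s,a)=\max_{a'}Q(s,a')-Q(s,a),$$
$$\bar A=\sum_t\mathbb E_{\rho_t^{\pi_k}}A(s),\qquad \ell(\theta)=\sum_t\mathbb E_{\rho_t^{\pi_k}}\,g(s,\theta^\top\varphi(s)).$$
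By (13), $|U_k(\theta)-(\bar A-\ell(\theta))|\le\tau$.

Assumption 4.2 gives a point $\theta^+$ with $\ell(\theta^+)=0$. A nearest net point $\tilde\theta$ then has $\ell(\tilde\theta)\le\tau$. The update rule gives
$$\widehat U_k(\theta_{k+1})\ge\widehat U_k(\tilde\theta)-D_{\max}/\eta\ge\widehat U_k(\tilde\theta)-\tau.$$
Since $\widehat U_k$ is within $2\tau$ of $\bar A-\ell$ on the net, we obtain
$$\ell(\theta_{k+1})\le6\tau.\tag{14}$$

**Contraction.** We prove (8) by induction. For $k=0$, equations (1) and (13) give $J(\pi_0)\ge J_0-\tau$, which suffices.

Suppose (8) holds at $k$. Then $J(\pi_k)\ge J_0-\varepsilon/2$, so Assumption 4.3 gives $\rho_t^{\pi_{k+1}}\le C\rho_t^{\pi_k}$. Using (1), (13), (14) and $g\ge0$,
$$J(\pi_{k+1})-J(\pi_k)\ \ge\ \sum_t\mathbb E_{\rho_t^{\pi_{k+1}}}A(s)-C\ell(\theta_{k+1})-\tau\ \ge\ \sum_t\mathbb E_{\rho_t^{\pi_{k+1}}}A(s)-\frac{\varepsilon}{2C}.\tag{15}$$

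As $A\ge0$, this shows that $J(\pi_{k+1})\ge J_0-\varepsilon$. Assumption 4.3 therefore applies to $\pi_{k+1}$ as well, and gives $\rho_t^{\pi^*}\le C\rho_t^{\pi_{k+1}}$. By (1),
$$\sum_t\mathbb E_{\rho_t^{\pi_{k+1}}}A(s)\ge\frac1C\sum_t\mathbb E_{\rho_t^{\pi^*}}A(s)\ge\frac{J^*-J(\pi_k)}C.$$
Substituting in (15) yields
$$J^*-J(\pi_{k+1})-\frac\varepsilon2\le\Big(1-\frac1C\Big)\Big(J^*-J(\pi_k)-\frac\varepsilon2\Big).$$
This proves (8). At $k=K$ its right side is at most $\varepsilon/2+e^{-K/C}\le\varepsilon$.

**Part 1.** The Cauchy law has $\mathbb P(|\xi|>x)\le\min\{1,1/x\}$. Hence $c(\sigma)\le\sigma\log(e/\sigma)$ for $\sigma\le1$, and the choice $\sigma=u/(2\log(e/u))$ gives $c(\sigma)\le u$. For $|\Delta|\le R$,
$$\frac{f_\sigma(x-\Delta)}{f_\sigma(x)}=\frac{\sigma^2+x^2}{\sigma^2+(x-\Delta)^2}\le2+\frac{2R^2}{\sigma^2}.$$
So (6) holds with $q=f_\sigma$ and $W=\widetilde O(R^2L^2H^2/\tau^2)$. Substituting in $Kn$ gives the stated bound.

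**Part 2.** Choose $\sigma'$ with $c(\sigma')\le u/2R$ and $f_{\sigma'}(\mathbf 1)\ge\frac12\kappa(u/2R)$. Put $\sigma=2R\sigma'$, and let $q$ be uniform on $[-u,u]^p$. Then $c(\sigma)\le2Rc(\sigma')\le u$, and the second condition in (6) is immediate.

If $q(x-\Delta)>0$ and $\|\Delta\|\le R$, then $\|x\|\le2R$. For such $x$,
$$f_\sigma(x)\ge f_\sigma(2R\mathbf 1)=(2R)^{-p}f_{\sigma'}(\mathbf 1).$$
Since $q\le(2u)^{-p}$, the last condition in (6) holds with the stated $W$. ∎

## D. Proof of Lemma 4.7

The unit ball around $a_t^*$ lies in $P$, so $\operatorname{dist}(a,P)\le(\|a-a_t^*\|-1)_+$. If $\|a-a_t^*\|\le\delta$, then $h_0(a)=\delta$. Otherwise $h_0(a)\le\|a-a_t^*\|$. It follows that
$$b_t(a):=h_0(a)-h_{v,t}(a)=(\delta-\|a-a_t^*\|)_+.$$
Telescoping the products gives
$$0\le S_v-S_0\le\min\Big\{S_v,\ \sum_tb_t(a_t)\Big\}.\tag{16}$$

Under the given policy, the actions $a_t=\mu_t+\sigma_t\xi_t$ are independent. Both $\mu_t=\theta^\top\varphi_t$ and $\sigma_t$ are constant on blocks. For fixed $v$, (16) implies
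$$\mathbb E(S_v-S_0)^2\le\mathbb ES_v\le\exp\Big(-\sum_t\mathbb Eh_{v,t}(a_t)\Big).\tag{17}$$
There are three cases, and they depend only on the policy.

**Case 1: some $\|\mu_t\|\ge\delta$.** Call a block *idle* if $\|\mu_t\|<\delta$, *matched* if $\|\mu_t-a_t^*\|<\delta$, and *fatal* otherwise.

We first show that a fatal block has mean hazard at least $\delta/6$. For any $x$ with $\|x-\mu_t\|\ge\delta$, we claim that
$$\mathbb P(\|a_t-x\|<\delta/3)\le1/4.\tag{18}$$
This is clear if $\sigma_t=0$. Otherwise, choose a coordinate in which $x$ and $\mu_t$ differ by at least $\delta$. By (3), that coordinate of $\sigma_t\xi_t$ has a symmetric unimodal density. The event in (18) places it in an interval of length $2\delta/3$, at distance at least $2\delta/3$ from zero. The interval of the same length that starts at zero on the same side is disjoint from it and has at least as much mass. Their total mass is at most $1/2$, which proves (18).

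Now $h_{v,t}(a)\ge\min\{\delta,\|a\|,\|a-a_t^*\|\}$. In a fatal block, apply (18) with $x=0$ and with $x=a_t^*$. The hazard is then at least $\delta/3$ with probability at least $1/2$. So if some block is fatal, (17) is at most $e^{-B\delta/6}$.

Suppose instead that no block is fatal. The first coordinate of $\mu_t$ lies in $(-\delta,\delta)$ on an idle block and in $(3-\delta,6+\delta)$ on a matched block. The means on the blocks with features $\mathbf e_1\pm\mathbf e_i$ are $\theta^1\pm\theta^i$, and their sum is $2\theta^1$.

- If the first block is idle, the first coordinate of this sum is less than $2\delta$. A matched block in the pair would make it greater than $3-2\delta$. So all blocks are idle, contrary to the hypothesis of Case 1.
- If the first block is matched, the first coordinate of this sum is greater than $8-2\delta$. An idle block in the pair would make it less than $6+2\delta$. So all blocks are matched.

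Thus all blocks are matched. The first block gives $\|\theta^1-v^1\|<\delta$. Taking half the difference within each pair gives $\|\theta^i-v^i\|<\delta$ for $i\ge2$. This event has probability at most $(2\delta)^{dp}$ over $v$. Case 1 therefore gives
$$\mathbb E(S_v-S_0)^2\le(2\delta)^{dp}+e^{-B\delta/6}.$$

**Case 2: all $\|\mu_t\|<\delta$, and $c(\sigma_t)>4\delta$ on some block.** Consider a step in that block. If the first coordinate of $\xi_t$ is nonpositive, then $a_t$ is at distance at least $1$ from $P$. In that event,
$$h_{v,t}(a_t)=\min\{\tfrac12,\tfrac1H+\|a_t\|\}\ge\tfrac12\min\{1,\sigma_t\|\xi_t\|\}-\delta.$$
By (3), the sign of that coordinate is a fair coin independent of $\|\xi_t\|$. Hence
$$\mathbb Eh_{v,t}(a_t)\ge\tfrac12\big(\tfrac12c(\sigma_t)-\delta\big)\ge\delta/2.$$
So (17) is at most $e^{-B\delta/2}$.

**Case 3: all $\|\mu_t\|<\delta$ and all $c(\sigma_t)\le4\delta$.** Write $\kappa=\kappa(4\delta)$. If $\sigma_t=0$, then $b_t(a_t)=0$. If $\sigma_t>0$ and $a\in P$, every coordinate of $a-\mu_t$ is at least $1$. The density of $a_t$ on $P$ is therefore at most $f_{\sigma_t}(\mathbf 1)\le\kappa$.

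The function $b_t$ is at most $\delta$ and is supported on a cube in $P$ of volume $(2\delta)^p$. For every $v$, we thus have
$$\mathbb Eb_t(a_t)\le\kappa\delta(2\delta)^p,\qquad \mathbb Eb_t(a_t)^2\le\kappa\delta^2(2\delta)^p.$$
By (16) and independence,
$$\mathbb E(S_v-S_0)^2\le H\kappa\delta^2(2\delta)^p\big(1+H\kappa(2\delta)^p\big).$$
Lemma 4.4 gives $\kappa\le8\delta$, and $(2\delta)^p\le2\delta$. The last factor is therefore at most $1+16H\delta^2$.

In each case the bound is at most $I$. ∎

## E. Proofs of Theorems 4.8 and 4.9

### Proof of Theorem 4.8

The hypothesis on $\delta$ implies $\delta\ge1/H$ and $H\ge2d$, so the mountain car is well defined. By Appendix F, it satisfies our assumptions for every $(v,z)$. Fix a learner that uses $N$ episodes. Take $m\ge100\max\{1,(NH)^2\}$, and draw $z$ uniformly and independently of $v$.

**Removing the states.** Reveal $z_j$ only when the index $j$ first appears. At a new index, the observed bit $y_t\oplus z_j$ is a fair coin, independent of $y_t$ and of the past. We can therefore couple the interaction with an idealized one in which every observed bit is a fresh fair coin. The two agree until an index repeats, which happens with probability at most $(NH)^2/m\le0.01$.

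Let $\mathbb P_v$ be the law of the idealized interaction, including the learner's output. Given the past, the observed states and the actions of an episode have a law that does not depend on $v$. Given these as well, the reward is Bernoulli with mean $\frac14+\frac14S_v$. Define $\mathbb P_0$ in the same way, with $S_0$ in place of $S_v$.

**Information.** Both Bernoulli means lie in $[\frac14,\frac12]$. The inequality $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ bounds the divergence of one reward by $(S_v-S_0)^2/3$.

Under $\mathbb P_0$, the chosen policies do not depend on $v$. The chain rule and Lemma 4.7 therefore give
$$\mathbb E_v\,\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_v)\le NI/3.$$
By the inequalities of Pinsker and Jensen,
$$\mathbb E_v\,\mathrm{TV}(\mathbb P_0,\mathbb P_v)\le\sqrt{NI/6}.\tag{19}$$
Together with the coupling, which also applies under the hazard $h_0$, this proves the testing claim in Section 4.

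**The output.** An $\varepsilon$-optimal policy has $\mathbb ES_v\ge7/8$, where the expectation is over its actions. Since $h_0\ge1/H$, we always have $S_0\le1/e$. Such a policy therefore has
$$\mathbb E(S_v-S_0)^2\ge(7/8-1/e)^2>1/4.$$
Under $\mathbb P_0$ the output is independent of $v$. By Lemma 4.7 and Markov's inequality, it is $\varepsilon$-optimal for $v$ with probability at most $4I$.

By (19) and the coupling, the true success probability, averaged over $(v,z)$, is at most
$$4I+\sqrt{NI/6}+0.01.$$
If $(N+1)I\le1/16$, this is less than $1/2$, and the learner fails on some fixed $(v,z)$. Hence $N_f(d,H)+1>1/(16I)$.

Finally, $B\delta/6=dp\log H$, so $e^{-B\delta/6}=H^{-dp}\le(2\delta)^{dp}$. Thus $I$ is at most three times the larger of the first and third terms in (9). This proves (10). ∎

### Proof of Theorem 4.9

**Grid search.** Take a net of radius $\varepsilon/(2LH)$. By (1) and Assumption 4.1 applied to $\pi^*$, one of the corresponding deterministic policies is $\varepsilon/2$-optimal. Estimate the value of each of these policies to within $\varepsilon/4$, and return the best. By Hoeffding's inequality and a union bound, for every noise law,
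$$N_f(d,H)=O\Big(\frac{dp}{\varepsilon^2}\Big(1+\frac{4RLH}\varepsilon\Big)^{dp}\log\Big(1+\frac{4RLH}\varepsilon\Big)\Big).\tag{20}$$

**Part 1.** For fixed $d$, (20) is $H^{dp+o(1)}$. If $\beta<\infty$, Theorem 4.6(2) with $u\asymp1/H$ gives $W=H^{p+\beta+o(1)}$, and hence $Kn=H^{p+1+\beta+o(1)}$.

In Theorem 4.8, we have $\delta=H^{-1+o(1)}$ and $H\delta^2\to0$. The two terms in (10) are therefore $H^{dp+o(1)}$ and $H^{p+1+\beta+o(1)}$. If $\beta=\infty$, the second eventually exceeds every power of $H$. The upper and lower exponents agree.

**Part 2.** Suppose $\kappa(u)\ge u^b$ for all small $u$. Since $\kappa$ is nondecreasing, Theorem 4.6(2) gives a bound that is linear in $d$ and polynomial in $H$, up to logarithms.

Conversely, suppose $N_f(d,H)\le(dH)^r$ for all $d,H$, and fix $d>r$. For large $H$, the first term in (10) exceeds $48((dH)^r+1)$, so the second does not. Also $H\delta^2(2\delta)^p(1+16H\delta^2)\le1$ for large $H$. Hence $\kappa(4\delta)\ge H^{-r-1}$ for all large $H$.

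Given a small $u$, take $H=\lceil u^{-2}\rceil$. Then $4\delta\le u$, and so $\kappa(u)\ge u^{2r+3}$. By Lemma 4.4, this is impossible when all moments are finite.

**Part 3.** For Gaussian noise, (12) gives $\kappa(u)\le2e^{-c_0/u^2}$ for small $u$, with an absolute constant $c_0>0$. If $d\le H^{1/3}$, then $\delta\le24H^{-1/3}\log H$.

For large $H$, the first term in (10) is then at least $H^{d/4}$. The second is at least $\exp(\Omega(H^{2/3}/\log^2H))$, which exceeds $H^d$. Together with (20), this gives $N_f(d,H)=H^{\Theta(d)}$. The Cauchy bound is Theorem 4.6(1). ∎

## F. Verification of Assumptions 4.1–4.3 for the Long-Horizon Mountain Car

1. **Range.** Each mean action involves the first row of $\theta$ and at most one other row. Hence $R=6$ suffices.

2. **Lipschitz values.** For a policy $\pi$, let $\Gamma_{t+1}^\pi\in[0,1]$ be the probability that a car working at time $t+1$ still works at time $H+1$. If the state $s$ at time $t$ has bit $y$, then
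$$Q^\pi(s,a)=\tfrac14+\tfrac12\,y\,(1-h_{v,t}(a))\,\Gamma_{t+1}^\pi.$$
The hazard is $1$-Lipschitz, so Assumption 4.1 holds with $L=1$.

3. **Closure.** The hazard vanishes at $a_t^*=v^\top\varphi_t$. By the preceding formula, this action maximizes $Q^\pi(s,\cdot)$ for every $\pi$ and $s$. Since $v\in\Theta$, Assumption 4.2 holds.

4. **Coverage.** The initial policy has $S_v=(1-1/H)^H\ge1/4$. For $\varepsilon\le1/32$, any $\pi\in\Pi$ with $J(\pi)\ge J_0-\varepsilon$ therefore has $\mathbb ES_v\ge1/8$. Under such a policy, $\mathbb P(y_t=1)\ge1/16$ and $\mathbb P(y_t=0)\ge1/2$ for every $t$. Under any policy, these probabilities are at most $1/2$ and $1$, respectively. The law of $s_t$ given $y_t$ does not depend on the policy, so Assumption 4.3 holds with $C=8$. ∎
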